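# The exceptional set of the metric projection onto a convex body with smooth strata

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the metric projection onto a convex body $K\subset\mathbf R^n$. Suppose that, for each $r$, the points with an $r$ dimensional normal cone form a smooth manifold of codimension $r$ along which the cone varies continuously. Šilhavý proved that $P$ is then smooth outside a closed Lebesgue null set. We show that for $n\ge3$ no finer Hausdorff measure can be used. For every gauge $\phi$ with $\phi(t)/t^n\to\infty$ as $t\to0$ there is such a body, with real analytic strata, for which $P$ lacks a directional derivative on a set of non–$\sigma$–finite $\mathscr H^\phi$ measure. If the polar body also satisfies the assumptions, then $P$ is differentiable outside countably many Lipschitz hypersurfaces. Even then, for $n\ge4$ and strata of class $\infty$, the derivative can exist everywhere outside $K$ and be discontinuous on a set of non–$\sigma$–finite $\mathscr H^\phi$ measure. We prove that this last phenomenon cannot occur for all gauges if $n\le3$, or if the strata of both bodies are real analytic.

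**MSC 2020.** 52A20 Primary, 26B05, 28A78, 49J52.

**Keywords.** Metric projection, normal cone, polar body, Hausdorff measure.

**Contents.** 1 Introduction. 2 Upper bounds. 3 A continuous map with a large graph. 4 Projection onto a body with one analytic edge. 5 Projection onto a body with an admissible polar. 6 References.

# Chapter 1. Introduction

Let $n\ge2$ and let $K\subset\mathbf R^n$ be a convex body, by which we mean a compact convex set with the origin in its interior. Let $P(x)$ be the point of $K$ nearest to $x$. The map $P$ is nonexpansive and hence differentiable almost everywhere. The purpose of this paper is to determine how large its singular set can be when the boundary of $K$ consists of smooth faces and edges.

Holmes [9] proved that $P$ is of class $p-1$ outside $K$ if $\partial K$ is of class $p\ge2$; a converse is due to Fitzpatrick & Phelps [6]. Šilhavý [14] extended the result to boundaries with singular points. To state his theorem, let $\operatorname{Nor}^+(K,y)$ be the normal cone to $K$ at $y$ and put
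$$T_r=\{y\in K:\dim\operatorname{Nor}^+(K,y)=r\},\qquad 0\le r\le n.$$
We write ri and rbd for the relative interior and boundary, and $\sim$ for the difference of sets. Manifolds are embedded, and class $\omega$ means real analytic.

**1.1 Definition.** The body $K$ is *admissible of class* $p\in\{2,3,\dots,\infty,\omega\}$ if the following assumptions of [14] hold for all $r$.

($\mathbf A_r$) $T_r$ is empty or an $n-r$ dimensional manifold of class $p$.

($\mathbf B_r$) Let $y\in T_r$ and $z\in\operatorname{ri}\operatorname{Nor}^+(K,y)$. If $y'\in T_r$ is close enough to $y$, and $z'$ is normal to $T_r$ at $y'$ and close enough to $z$, then $z'\in\operatorname{Nor}^+(K,y')$.

Assumption $\mathbf B_0$ is trivial, and $\mathbf B_1$ follows from $\mathbf A_1$ [14; Remark 1.5].

**1.2 Theorem** ([14; Theorem 1.6 and Lemma 2.4.1]). *If $K$ is admissible of class $p\le\infty$, then*
$$E=\bigcup\{y+\operatorname{rbd}\operatorname{Nor}^+(K,y):y\in K\}\tag{1.1}$$
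*is a closed Lebesgue null set and $P$ is of class $p-1$ on $W=\mathbf R^n\sim E$. The set $W$ is the union of the interiors of the sets $P^{-1}(T_r)$.*

Let $N$ be the set of points where $P$ is not Fréchet differentiable. Let $\Sigma$ be the complement of the largest open set on which $P$ is of class 1. For an admissible body,
$$\partial K\subset N\subset\Sigma\subset E.$$
In the examples of [14] the set $E$ is semialgebraic and has codimension one. We ask whether the assumptions force any estimate beyond null measure.

A *gauge* is a continuous increasing function $\phi$ on $[0,\infty)$ with $\phi(0)=0$ and $\phi(t)/t^n\to\infty$ as $t\to0$. A set is *$\phi$–large* if it is not a countable union of sets of finite Hausdorff measure $\mathscr H^\phi$. If $\phi(t)=t^n\log(1/t)$ for small $t$, every $\phi$–large set has Hausdorff dimension $n$. A set is *thin* if it is covered by countably many Lipschitz hypersurfaces.

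**1.3 Theorem.** *Let $n\ge3$ and let $\phi$ be a gauge. There is a strictly convex body $K$, admissible of class $\omega$, such that*

(i) *the singular points of $\partial K$ form a single round sphere $T_2$ of dimension $n-2$;*

(ii) *$N=\Sigma=E$;*

(iii) *the set of points where some one–sided directional derivative of $P$ fails to exist is $\phi$–large.*

*Moreover, $K$ can be chosen invariant under any given compact group $\mathscr G$ of orthogonal transformations that fixes a vector $e\ne0$ and is not transitive on the unit sphere of $e^\perp$.*

By (ii), no point can be added to $W$. The growth condition on $\phi$ is exactly the right one: if $\liminf_{t\to0}\phi(t)/t^n<\infty$, a covering by small equal cubes shows that every closed Lebesgue null set is $\mathscr H^\phi$ null. The last assertion applies to the space Sym of symmetric $m\times m$ matrices, $m\ge3$, with $e$ the unit matrix and $\mathscr G$ acting by conjugation. Thus the orthogonal invariance enjoyed by the matrix examples of [14] does not help.

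It is natural to try a stronger hypothesis, namely that the polar body $K^\circ$ is admissible too. This has different consequences for $N$ and for $\Sigma$.

**1.4 Theorem.** *Let $K$ be admissible of class $2$.*

(i) *If $n=2$, then $E$ is thin.*

(ii) *If $K^\circ$ is also admissible of class $2$, then $N$ is thin.*

(iii) *If $K^\circ$ is also admissible of class $2$ and $n\le3$, then $\Sigma$ is thin.*

(iv) *If $K$ and $K^\circ$ are admissible of class $\omega$, then $N=\Sigma=E$, this set is thin, and all faces of both bodies are exposed.*

**1.5 Theorem.** *Let $n\ge4$ and let $\phi$ be a gauge. There is a convex body $K$ such that $K$ and $K^\circ$ are admissible of class $\infty$, $P$ is Fréchet differentiable at every point outside $K$, and the set of these points where $\mathrm DP$ is discontinuous is $\phi$–large.*

The three theorems determine the largest possible Hausdorff dimensions in all cases.

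| Admissible bodies | $N$ | $\Sigma$ |
|---|---|---|
| $K$, of any class | $1$ if $n=2$; $n$ if $n\ge3$ | $1$ if $n=2$; $n$ if $n\ge3$ |
| $K$ and $K^\circ$, of class $p\le\infty$ | $n-1$ | $n-1$ if $n\le3$; $n$ if $n\ge4$ |
| $K$ and $K^\circ$, of class $\omega$ | $n-1$ | $n-1$ |

Projections without directional derivatives were constructed by Kruskal [11] and Shapiro [13]; see also Akmal, Nam & Veerman [1]. The closest earlier example known to us is that of Kolasiński & Santilli [10; Theorem 4.19]; see also Zajíček [17]. It is a plane convex set with $C^{1,1}$ boundary whose distance function fails to be twice differentiable on a dense subset of the exterior of dimension 2. That set is not admissible, and by Theorem 1.4(i) no plane body can serve our purpose. In our examples the strata are smooth, and the large sets come from the way the normal cones open along an edge.

Assumptions $\mathbf A_r$ and $\mathbf B_r$ amount to partial smoothness in the sense of Lewis [12]. Drusvyatskiy & Lewis [4] proved that the relative boundaries of the normal cones of any convex set form a null set. Bolte, Daniilidis & Lewis [3; Theorem 10] obtained an exceptional set of directions of lower dimension for compact convex sets definable in an o–minimal structure. Theorem 1.3 shows that analytic strata with continuous normal cones are no substitute for definability. Stratifications of a convex function together with its conjugate were studied by Fadili, Malick & Peyré [5], who require the strata to be paired. No pairing is assumed in Theorem 1.4.

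Throughout, $c$ denotes positive constants which may change from line to line.

# Chapter 2. Upper bounds

In this chapter we prove Theorem 1.4. For $y\in\partial K$ and $z\in\partial K^\circ$ put
$$F(z)=\{y'\in K:y'\cdot z=1\},\qquad F^\circ(y)=\{z'\in K^\circ:y\cdot z'=1\}.$$
These faces are bases of $\operatorname{Nor}^+(K^\circ,z)$ and $\operatorname{Nor}^+(K,y)$, respectively. Every $x\notin K$ has a unique representation
$$x=y+\lambda z,\qquad y=P(x),\quad z\in F^\circ(y),\quad\lambda>0.\tag{2.1}$$
By (1.1), $x\notin E$ if and only if $z\in\operatorname{ri}F^\circ(y)$.

## 2.1 Creases

**2.1.1 Definition.** A point $x$ as in (2.1) is a *crease* if $y'\cdot z'<1$ for some $y'\in F(z)$ and $z'\in F^\circ(y)$.

**2.1.2 Proposition.** *For any convex body, $N$ contains $\partial K$ and all creases. The set of creases is thin.*

**Proof** At a point of $\partial K$, a derivative would be the identity on an open cone of inner directions and would annihilate an outer normal. This is impossible.

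At a crease put $u=y'-y$ and $v=z'$, so that $u\cdot v<0$. For $0\le t\le1$ we have $P(x+tu)=y+tu$ and $P(x+tv)=y$. A derivative would therefore fix $u$ and annihilate $v$. Since it is symmetric [6; Proposition 2.2], this would give $u\cdot v=0$.

For thinness we use a cone argument of the kind used for convex functions in [16]. Fix $\bar u,\bar v$ with $\bar u\cdot\bar v<0$, and let $\varepsilon>0$. Let $A$ be a set of creases of diameter less than $\varepsilon$ whose vectors $u,v$ are within $\varepsilon$ of $\bar u,\bar v$. Put $m=x-y$. Then $m$ is normal to $K$ at $y$ and at $y+u$, and $m+v$ is normal at $y$.

For $x_1,x_2\in A$ write $\Delta x=x_2-x_1$, and similarly $\Delta y$, $\Delta m$. Monotonicity of the normal cone shows that the numbers
$$\Delta y\cdot\Delta m,\quad(\Delta y+u_2)\cdot\Delta m,\quad(\Delta y-u_1)\cdot\Delta m,\quad\Delta y\cdot(\Delta m+v_2),\quad\Delta y\cdot(\Delta m-v_1)$$
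are nonnegative. Hence $|\Delta y|,|\Delta m|\le|\Delta x|$ and
$$|\bar u\cdot\Delta m|\le2\varepsilon|\Delta x|,\qquad|\bar v\cdot\Delta y|\le2\varepsilon|\Delta x|.$$
Write $\Delta x=t(\bar u-\bar v)+b$ with $b\perp\bar u-\bar v$. The vectors $\Delta y-t\bar u$ and $\Delta m+t\bar v$ have the sum $b$, so
$$\tfrac14|b|^2\ge(\Delta y-t\bar u)\cdot(\Delta m+t\bar v)\ge t^2|\bar u\cdot\bar v|-4\varepsilon|t||\Delta x|.$$
If $\varepsilon$ is small in terms of $\bar u,\bar v$, this gives $|t|\le c|b|$. Thus $A$ lies in a Lipschitz graph over $(\bar u-\bar v)^\perp$. Countably many such sets $A$ cover the creases. □

## 2.2 Two barriers for the distance

Assume that $K$ and $K^\circ$ are admissible of class $p$. Let $T$ be a stratum of $\partial K$ and $T^\circ$ a stratum of $\partial K^\circ$. Outside $K$ define $d=\operatorname{dist}(\cdot,K)$ and
$$d^+(x)=\operatorname{dist}(x,T),\qquad d^-(x)=\sup_{z'\in T^\circ}\Psi(x,z'),\qquad\Psi(x,z')=\frac{x\cdot z'-1}{|z'|}.$$
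Then $d^-\le d\le d^+$. Recall that $\nabla(\frac12d^2)(x)=x-P(x)$.

The assertions about $d^+$ in the next lemma are essentially those of [14] and of Hare & Lewis [8]. The assertions about $d^-$ are their polar counterparts.

**2.2.1 Lemma.** *Let $x$ be as in* (2.1) *with $y\in T$ and $z\in T^\circ$. Then $d^+$ and $d^-$ are of class $p$ near $x$. Moreover,*

(i) *if $z\in\operatorname{ri}F^\circ(y)$, then $d=d^+$ near $x$;*

(ii) *if $y\in\operatorname{ri}F(z)$, then $d=d^-$ near $x$.*

**Proof** Write $\hat z=z/|z|$. For $y'\in K$ and $z'\in\partial K^\circ$ we have
$$|x-y'|^2\ge d(x)^2+|y-y'|^2,\qquad\Psi(x,z')\le d(x)\,\hat z\cdot\hat z'\le d(x)-c|z-z'|^2,$$
with equality at $y'=y$ and $z'=z$. The last inequality holds because the radial parameterization of $\partial K^\circ$ is lipschitzian.

Thus the extrema defining $d^\pm(x)$ are nondegenerate, and for $x'$ near $x$ only points near $y$, respectively $z$, compete. By the implicit function theorem the extrema at $x'$ are attained at unique points $\pi(x')\in T$ and $\zeta(x')\in T^\circ$, and the maps $\pi,\zeta$ are of class $p-1$. Since $\nabla d^+=(x'-\pi)/|x'-\pi|$ and $\nabla d^-=\hat\zeta$, both functions are of class $p$.

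(i): The vector $x'-\pi(x')$ is normal to $T$ at $\pi(x')$ and close to $\lambda z$. By the continuity assumption for $K$ it belongs to $\operatorname{Nor}^+(K,\pi(x'))$. Hence $P(x')=\pi(x')$.

(ii): Put $y'=x'-d^-(x')\hat\zeta$. Then $y'\cdot\zeta=1$, and the gradient of $\Psi(x',\cdot)$ at $\zeta$ is $y'/|\zeta|$. Thus $y'$ is normal to $T^\circ$ at $\zeta$, and it is close to $y$. By the continuity assumption for $K^\circ$ we have $y'\in\operatorname{Nor}^+(K^\circ,\zeta)$. Consequently $y'\in K^{\circ\circ}=K$, and $d(x')\le|x'-y'|=d^-(x')$. □

## 2.3 The derivative of $P$

**2.3.1 Proposition.** *Let $K$ and $K^\circ$ be admissible of class $p$, and suppose that $x\notin K$ is not a crease. Then $P$ is differentiable at $x$. If $p=\omega$, then $x\in W$.*

**Proof** Use (2.1), let $T$ and $T^\circ$ be the strata containing $y$ and $z$, and put $F=F(z)$, $F^\circ=F^\circ(y)$. By hypothesis $y'\cdot z'=1$ on $F\times F^\circ$.

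If $y'\in\operatorname{ri}F$, then $F^\circ(y')=F^\circ$. Indeed, the inclusion "$\supset$" is the hypothesis. Conversely, an element of $F^\circ(y')$ attains its maximum over $F$ at a relatively interior point, so it equals 1 on $F$, and in particular at $y$. Likewise $F(z')=F$ for $z'\in\operatorname{ri}F^\circ$.

In particular $y'\in T$ and $z'\in T^\circ$ for such $y',z'$, and both parts of Lemma 2.2.1 apply at $y'+\lambda z'$. Hence $d^-=d^+$ near each of these points, and they come arbitrarily close to $x$. It follows that $d^-$ and $d^+$ have the same Taylor polynomial of order 2 at $x$. Therefore
$$0\le\psi(x'):=\tfrac12d^+(x')^2-\tfrac12d(x')^2=o(|x'-x|^2).$$
The gradient $\nabla\psi=P-\pi$ is lipschitzian near $x$. As $\psi\ge0$, this implies $|\nabla\psi|^2\le c\psi$ near $x$. Thus $P-\pi=o(|x'-x|)$ and $\mathrm DP(x)=\mathrm D\pi(x)$.

If $p=\omega$, then $d^-=d^+$ in a neighborhood of $x$ by analytic continuation. There $P=\pi$ takes values in $T$, and so $x\in W$. □

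**2.3.2 Proof of Theorem 1.4.** (i): In the plane, $E$ consists of $\partial K$ and two rays at each of countably many vertices.

(ii): By Propositions 2.1.2 and 2.3.1, $N$ consists of $\partial K$ and the creases.

(iii): Let $x\in\Sigma\sim K$ not be a crease, and use the notation of the last proof. If $F$ or $F^\circ$ were a point, Lemma 2.2.1 would show that $P$ is of class 1 near $x$. Thus both have positive dimension. Since $F-y$ is orthogonal to the span of $F^\circ$, we have $n=3$, and
$$Q=F+\{tz':t\ge0,\ z'\in F^\circ\}$$
is a three dimensional convex set containing $x$. On $Q$ the map $P$ is affine, so $x\in\partial Q$. Each interior point of $Q$ determines $F$ and $F^\circ$ through (2.1). Hence different sets $Q$ have disjoint interiors, and there are only countably many of them. Their boundaries, $\partial K$ and the creases form a thin set.

(iv): By Proposition 2.3.1 each point of $E\sim K$ is a crease, so $E=N$ is thin. Let $G$ be a proper face of $K^\circ$, and take $z\in\operatorname{ri}G$ and $y\in\operatorname{ri}F(z)$. Every element of $F^\circ(y)$ equals 1 on $F(z)$, so $y+z$ is not a crease. Thus $y+z\in W$, i.e., $z\in\operatorname{ri}F^\circ(y)$. Consequently $G=F^\circ(y)$ is exposed. The roles of $K$ and $K^\circ$ can be interchanged. □

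# Chapter 3. A continuous map with a large graph

Continuous functions with graphs of large dimension are classical [2]. We need one that also has deep narrow depressions near many points of its graph.

**3.1 Lemma.** *Let $\phi$ be a gauge. There are a compact set $C\subset(0,\frac12)$ and a continuous map $g=(g_1,g_2):\mathbf R\to(1,6)^2$ with the following properties.*

(i) *$g$ is locally lipschitzian on $\mathbf R\sim C$.*

(ii) *Let $\Gamma_1$ and $\Gamma_2$ be the graphs of $g_1|C$ and $g|C$. If $j\in\{1,2\}$ and $n>j$, every bilipschitzian image of $\Gamma_j\times[0,1]^{n-j-1}$ in $\mathbf R^n$ is $\phi$–large.*

(iii) *For each $t_0\in C$ there are arbitrarily small $\delta>0$, with corresponding $\ell\ge\delta$ and $t_1,t_2\in(t_0,t_0+200\delta)$, such that $g_1(t_2)\ge g_1(t_0)$ and*
$$g_1(t)<g_1(t_0)-\ell+\ell(t-t_1)^2/\delta^2\quad\text{for all }t\in\mathbf R.\tag{3.1}$$

**Proof** A *box* of stage $k$ is a product $I\times J$ of a closed interval of length $\delta_k$ and a closed square of side $2^{-k}$. We write $o(J)$ for the center of $J$. The only box of stage 0 is $[0,\frac12]\times[3,4]^2$.

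Given a box of stage $k$, divide $I$ into $8m_k+1$ equal closed intervals, of length $\delta_{k+1}$. Those in odd positions are called *gaps*. The other $4m_k$ intervals are paired cyclically with the four quarters of $J$ to form boxes of stage $k+1$. With $\vartheta(t)=(\phi(t)/t^n)^{1/2}$, choose the integers $m_k\ge2^k$ so large that
$$\vartheta\ge6\cdot12^{k+1}\quad\text{on }(0,\delta_k),\qquad k\ge1.$$

Let $C$ be the set of points lying in an interval of a box of every stage. For $t\in C$ let $g(t)$ be the common point of the corresponding squares. At the endpoints of the interval of any box $I\times J$ put $g=o(J)$. Outside $[0,\frac12]$ let $g$ be the constant $o([3,4]^2)$.

Divide each gap of a box $I\times J$ of stage $k$ into five equal parts. Put $g=o(J)-(2^{1-k},0)$ on the second part and $g=o(J)+(2^{1-k},0)$ on the fourth. Interpolate affinely on the other three.

On $I$, each component of $g$ then differs from that of $o(J)$ by at most $2^{1-k}$. Points of $C$ are interior to their intervals, so $g$ is continuous at them. Any other point has a neighborhood meeting only finitely many gaps. This proves the continuity, the bound on the values, and (i).

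(ii): Let $\mu$ be the probability measure on $\Gamma_2$ giving equal mass to all boxes of the same stage. A box $I\times J$ of stage $k$ has mass at most $2\cdot3^k\delta_k$, and the projection of this mass onto $J$ is uniform. Put $\mu_2=\mu$ and let $\mu_1$ be the projection of $\mu$ onto $\Gamma_1$.

Let $Q\subset\mathbf R^{j+1}$ be a coordinate cube of side $\varrho\in[\delta_{k+1},\delta_k)$, $k\ge1$. Its projection on the first axis meets the intervals of at most $3\varrho/\delta_{k+1}$ boxes of stage $k+1$. Hence
$$\mu_j(Q)\le\frac{3\varrho}{\delta_{k+1}}\cdot2\cdot3^{k+1}\delta_{k+1}\cdot(2^{k+1}\varrho)^j\le\varrho^{j+1}\vartheta(\varrho).$$
Multiply $\mu_j$ by the Lebesgue measure on $[0,1]^{n-j-1}$ and take the bilipschitzian image. The resulting probability measure gives a set of small diameter $\varrho$ mass at most $c\varrho^n\vartheta(\varrho)=c\phi(\varrho)/\vartheta(\varrho)$. Since $\vartheta(\varrho)\to\infty$ as $\varrho\to0$, it vanishes on every set of finite $\mathscr H^\phi$ measure.

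(iii): Let $k\ge1$ and let $I^-\supset I\supset I^+$ be the intervals of stages $k-1$, $k$, $k+1$ containing $t_0$. Put $\ell=2^{-k}$ and $\delta=\delta_{k+1}/100$. Let $t_1,t_2$ be the midpoints of the second and fourth parts of the gap immediately to the right of $I^+$. Then $g_1(t_2)>g_1(t_0)$.

For $|t-t_1|\le10\delta$ we have $g_1(t)\le g_1(t_0)-\frac32\ell$. For the other $t\in I^-$ we have $g_1(t)\le g_1(t_0)+5\ell$, while the right side of (3.1) exceeds $g_1(t_0)+99\ell$. For $t\notin I^-$ we have $|t-t_1|\ge\delta_k$, and so $\ell(t-t_1)^2/\delta^2\ge10^4$. In each case (3.1) holds. □

# Chapter 4. Projection onto a body with one analytic edge

Let $n\ge3$ and write $\mathbf R^n=\mathbf R^{n-1}\times\mathbf R$, with the vector $e$ of Theorem 1.3 in the second factor. The group $\mathscr G$, which may be trivial, acts on the first factor. Let $S$ be the unit sphere of $\mathbf R^{n-1}$, and put
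$$M=S\times\{0\},\qquad x(\lambda,\theta,\xi)=(\theta,0)+\lambda(\theta,\xi)\quad(\lambda>0,\ \theta\in S,\ \xi\in\mathbf R).$$

## 4.1 Prescribing the normal cones

Let $a:S\to[1,6]$ be continuous and $\mathscr G$ invariant. For $\delta>0$ let $X_\delta$ be the set of all $(\theta_1,\xi_1)\in S\times[0,7]$ for which there is $\ell\ge\delta$ with
$$a(\theta)<\xi_1-\ell+\ell|\theta-\theta_1|^2/\delta^2\quad\text{for all }\theta\in S.\tag{4.1.1}$$
The set $X_\delta$ grows as $\delta$ decreases.

**4.1.1 Proposition.** *There is a $\mathscr G$ invariant strictly convex body $K$, admissible of class $\omega$ and symmetric about $\mathbf R^{n-1}\times\{0\}$, such that $T_2=M$, $T_1=\partial K\sim M$ and*
$$\operatorname{Nor}^+(K,(\theta,0))=\{\lambda(\theta,\xi):\lambda\ge0,\ |\xi|\le a(\theta)\}.\tag{4.1.2}$$
*Moreover, put $\psi=\frac12\operatorname{dist}(\cdot,M)^2-\frac12\operatorname{dist}(\cdot,K)^2$. For each $\lambda>0$ there is $c>0$ such that*
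$$\psi(x(\lambda,\theta_1,\xi_1))\ge c\delta^2\quad\text{for all small }\delta\text{ and all }(\theta_1,\xi_1)\in X_\delta.\tag{4.1.3}$$

**Proof** We construct the restriction of the support function of $K$ to the hyperplane $\xi=1$. Let
$$\Omega=\{0\}\cup\{w\ne0:|w|\,a(w/|w|)<1\}\subset\mathbf R^{n-1}.$$
This set is bounded, open and star shaped.

*Step 1: a convex hull.* For each $\delta=2^{-i}$, $i\ge2$, choose a finite $\delta^3$–net in $X_\delta$. For a point $(\theta_1,\xi_1)$ of the net, with its number $\ell$, put
$$\sigma=\xi_1-\ell\in(0,7],\qquad\mu=\delta^2/(4\ell),\qquad q=((1-\mu\sigma)\theta_1,\mu),\qquad y_1=(\theta_1,0).$$
Then $\mu\sigma\le\frac12$ and
$$|q-y_1|\le2\delta,\qquad(q-y_1)\cdot(\theta_1,\xi_1)=\delta^2/4.\tag{4.1.4}$$
For $\theta\in S$ and $\xi\le a(\theta)$, inequality (4.1.1) gives
$$q\cdot(\theta,\xi)-1=\mu(\xi-\sigma)-\tfrac12(1-\mu\sigma)|\theta-\theta_1|^2\le\mu\big(\xi-\sigma-\ell|\theta-\theta_1|^2/\delta^2\big)<0.\tag{4.1.5}$$

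The union of $M$ and the orbits of all these points $q$ is compact by (4.1.4). Let $K_1$ be its convex hull and put $\varphi_1(w)=\max_{y\in K_1}y\cdot(w,1)$. This function is convex, $\mathscr G$ invariant and 1–lipschitzian, and $\varphi_1\ge|w|$. For $w\notin\Omega$, (4.1.5) shows that the only maximizer is $(w/|w|,0)$. Hence $\varphi_1$ equals $|w|$ and is differentiable at every point outside $\Omega$.

*Step 2: a smooth function.* We construct a convex function $\varphi_0$ of class $\infty$ that equals $|w|$ outside $\Omega$ and satisfies $\varphi_0>|w|$ and $\mathrm D^2\varphi_0>0$ in $\Omega$.

Let $k$ be the convolution of $|t|$ with an even mollifier that is positive exactly on $(-1,1)$. Then $w\mapsto k(|w|)$ has the required properties for the unit ball in place of $\Omega$.

Each $w_0\in\Omega$ lies in an ellipsoid $O=\{|w|+|w-w_0|<R\}\subset\Omega$. We can write $O=\{|w|<l(w)\}$ with the affine function $l(w)=(R^2-|w_0|^2+2w_0\cdot w)/(2R)$. The function equal to $l\,k(|w|/l)$ in $O$ and to $|w|$ elsewhere has the required properties for $O$. Indeed, its Hessian in $O$ is $l$ times the pullback of the Hessian of $k(|\cdot|)$ by the diffeomorphism $w\mapsto w/l(w)$.

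Cover $\Omega$ by countably many such ellipsoids. Let $\varphi_0$ be a convex combination of the corresponding functions, with positive weights decreasing so fast that all derivatives converge locally uniformly.

*Step 3: an analytic function.* This step is a form of the fine approximation of Greene & Wu [7]. Put $\varphi_2=\frac12(\varphi_0+\varphi_1)$. By a partition of unity choose a positive $\varrho\in C^\infty(\Omega)$ such that $\varrho\le\frac14(\varphi_2-|w|)$ and, at each point, $\|\mathrm D^2\varrho\|$ is less than the least eigenvalue of $\mathrm D^2\varphi_0$. With a mollifier $\chi$ supported in the unit ball, set
$$\tilde\varphi_1(w)=\int\varphi_1(w+\varrho(w)v)\chi(v)\,dv.$$
This function is of class $\infty$ in $\Omega$, and $|\tilde\varphi_1-\varphi_1|\le\varrho$. For $|v|\le1$, the function $w\mapsto\varphi_1(w+\varrho(w)v)$ is a supremum of functions $b\cdot w+\varrho(w)\,b\cdot v+\text{const}$ with $|b|\le1$. Hence $\mathrm D^2\tilde\varphi_1\ge-\|\mathrm D^2\varrho\|\mathbf 1$, and $\frac12(\varphi_0+\tilde\varphi_1)$ has a positive definite Hessian in $\Omega$.

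By Whitney's theorem [15; Lemma 6], a function of class 2 on an open set can be approximated by a real analytic one so that the errors in the derivatives of order at most 2 are below any given positive continuous function. We obtain an analytic $\varphi$ on $\Omega$ with $\mathrm D^2\varphi>0$ and
$$\tfrac12(\varphi_2-|w|)\le\varphi-|w|\le\tfrac32(\varphi_2-|w|).\tag{4.1.6}$$

Extend $\varphi$ by $|w|$ outside $\Omega$. By (4.1.6) it is differentiable everywhere. It has a local affine support at every point: in $\Omega$ by local convexity, and elsewhere because $\varphi\ge|w|$. A continuous function with this property is convex. Also
$$\varphi\ge\tfrac34|w|+\tfrac14\varphi_1.\tag{4.1.7}$$
Now replace $\varphi$ by its average over $\mathscr G$. The new function is still convex, of class 1 and equal to $|w|$ outside $\Omega$. It satisfies (4.1.7), and $\varphi>|w|$, $\mathrm D^2\varphi>0$ in $\Omega$. It is analytic in $\Omega$, because the old function extends holomorphically to a neighborhood of each compact orbit.

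*Step 4: the body.* Put $h(w,\xi)=|\xi|\varphi(w/|\xi|)$ for $\xi\ne0$, and $h(w,0)=|w|$. Then $h\ge|w|$, and away from the origin equality holds exactly on
$$Z=\{\lambda(\theta,\xi):\lambda>0,\ \theta\in S,\ |\xi|\le a(\theta)\}.$$
The function $h$ is continuous and has a local affine support at every point, so it is convex. It is positively homogeneous, and it is positive and of class 1 away from the origin. Thus it is the support function of a strictly convex body $K$ with the required symmetries. The nonzero normals to $K$ at $y$ are the solutions $u$ of $\nabla h(u)=y$.

On $Z$ we have $\nabla h=(w/|w|,0)$. Conversely, $\nabla h(u)\in M$ implies $h(u)=u\cdot\nabla h(u)\le|w|$, and so $u\in Z$. This proves (4.1.2). Off $Z\cup\{0\}$ the function $h$ is analytic and $\mathrm D^2h$ has rank $n-1$. Since its fibers are convex cones, $\nabla h$ is injective on the unit vectors outside $Z$. It is therefore an analytic embedding of this set onto $\partial K\sim M$. Thus $T_1=\partial K\sim M$ and $T_2=M$ are analytic manifolds. Assumption $\mathbf B_2$ follows from (4.1.2) and the continuity of $a$.

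*Step 5: the estimate.* Let $K_0$ be the convex hull of $M$. The support function of $K_1$ equals $|w|$ for $\xi\le0$, so (4.1.7) gives $K\supset\frac34K_0+\frac14K_1$. For a point of the net in Step 1 we therefore have $y_1+\kappa(q-y_1)\in K$ for $0\le\kappa\le\frac14$. The point of $M$ nearest to $x_1=x(\lambda,\theta_1,\xi_1)$ is $y_1$. By (4.1.4),
$$\psi(x_1)\ge\kappa\lambda\delta^2/4-2\kappa^2\delta^2\ge\kappa\lambda\delta^2/8\qquad\text{for }\kappa=\min\{\tfrac14,\lambda/16\}.$$
Since $\psi$ is locally lipschitzian, passing to any other point of $X_\delta$ costs $O(\delta^3)$. This proves (4.1.3) for $\delta=2^{-i}$. The general case follows from the monotonicity of $X_\delta$. □

## 4.2 The derivative of $P$

**4.2.1 Proof of Theorem 1.3.** Since $\mathscr G$ is not transitive, averaging gives a nonconstant invariant function $\tau\in C^\infty(S)$. By Sard's theorem and an affine change of $\tau$, we may assume that $[0,\frac12]$ contains no critical value. We may also assume that $\tau$ is the first coordinate of a chart of $S$ whose range contains $[0,\frac12]\times[0,1]^{n-3}$.

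Apply Proposition 4.1.1 to $a=g_1\circ\tau$, with $g_1$ from Lemma 3.1. This gives (i) and the invariance. By (1.1),
$$E=\partial K\cup\{x(\lambda,\theta,\pm a(\theta)):\lambda>0,\ \theta\in S\}.$$
By symmetry it suffices to examine $x_0=x(\lambda,\theta_0,\xi_0)$ with $\xi_0=a(\theta_0)$.

Near $x_0$ we have $\nabla\psi=P-\pi$, where $\pi$ is the analytic nearest point map onto $M$. Both $\psi$ and $\nabla\psi$ vanish at $x(\lambda,\theta,\xi)$ whenever $|\xi|\le a(\theta)$. Let $\gamma$ be a smooth curve with $\gamma(0)=x_0$. Suppose that $P$ has a one–sided derivative at $x_0$ in the direction $\dot\gamma(0)$. As $\nabla\psi$ is lipschitzian, integration along $\gamma$ shows that
$$\psi(\gamma(s))/s^2\tag{4.2.1}$$
has a limit as $s\downarrow0$. If $P$ is differentiable at $x_0$, the two–sided limit exists.

*Case 1: $\tau(\theta_0)\notin C$.* There is $\Lambda$ such that $a(\theta)\le\xi_0+\Lambda|\theta-\theta_0|$ on $S$. Since $\Lambda t\le\Lambda^2\delta/4+t^2/\delta$, taking $\ell=\delta$ shows that $(\theta_0,\xi_0+(2+\Lambda^2/4)\delta)\in X_\delta$ for small $\delta$. Take $\gamma(s)=x(\lambda,\theta_0,\xi_0+s)$. By (4.1.3) the quotient (4.2.1) stays above a positive constant for small $s>0$, while it vanishes for small $s<0$. Thus $x_0\in N$.

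*Case 2: $t_0=\tau(\theta_0)\in C$.* Choose a smooth curve $\theta(t)$ in $S$, defined near $t_0$, with $\theta(t_0)=\theta_0$ and $\tau(\theta(t))=t$. Take $\gamma(s)=x(\lambda,\theta(t_0+s),\xi_0)$, and let $\delta,t_1,t_2$ be as in Lemma 3.1(iii).

The quotient (4.2.1) vanishes at $s=t_2-t_0$. If $\Lambda\ge1$ is a Lipschitz constant of $\tau$, then (3.1) gives $(\theta(t_1),\xi_0)\in X_{\delta/\Lambda}$. By (4.1.3), the quotient at $s=t_1-t_0$ exceeds a positive constant independent of $\delta$. Both values of $s$ are positive and tend to 0 with $\delta$. Hence $P$ has no one–sided derivative at $x_0$ in the direction $\dot\gamma(0)$.

The two cases and Proposition 2.1.2 give $E\subset N$, which proves (ii). The map $(\lambda,\theta,\xi)\mapsto x(\lambda,\theta,\xi)$ is a diffeomorphism onto an open set. Thus the points of Case 2 contain a bilipschitzian image of $\Gamma_1\times[0,1]^{n-2}$, and Lemma 3.1(ii) proves (iii). □

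# Chapter 5. Projection onto a body with an admissible polar

Let $n\ge4$, write points of $\mathbf R^n$ as $X=(w,\xi,\eta)\in\mathbf R^{n-2}\times\mathbf R\times\mathbf R$, and let $S$ now be the unit sphere of $\mathbf R^{n-2}$. Subscripts $w,\xi,\eta$ denote partial derivatives, and homogeneous means positively homogeneous.

By Lemma 2.2.1, a singularity of $P$ outside $K$ can occur only where the normal is on the relative boundary of a normal cone of $K$ and the foot is on the relative boundary of a normal cone of $K^\circ$. We make these two boundaries meet in a large set. Both bodies will be obtained from one saddle function by partial Legendre transformations.

## 5.1 The saddle function

Fix a function $\chi(w,\eta)\in[0,1]$, smooth away from the origin and homogeneous of degree 0, that equals 1 for $|\eta|\le|w|$ and 0 for $|\eta|\ge2|w|$. For $a:S\to[1,6]$ put
$$\hat a(w,\eta)=\chi\,|w|\,a(w/|w|)+(1-\chi)|\eta|,\qquad\hat a(0,0)=0.$$
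Away from the origin $0<\hat a\le6\max\{|w|,|\eta|\}$, and $\hat a$ is smooth there if $a$ is.

**5.1.1 Lemma.** *For each continuous $a:S\to(1,6)$ there is a function $H^a$ on $\mathbf R^n$, homogeneous of degree $2$ and of class $\infty$ away from the origin, such that*

(i) *$H^a_\xi=0$ where $|\xi|\le\hat a(w,\eta)$, and $H^a_{\xi\xi}>0$ elsewhere;*

(ii) *$|H^a_{\xi w}|^2\le cH^a_{\xi\xi}$;*

(iii) *$H^a=\xi^2/2$ where $|\xi|\ge12\max\{|w|,|\eta|\}$, and $H^a_\eta=0$ where $|\eta|\le|w|$.*

**Proof** Choose an even smooth function $G$ that is constant on $[0,1]$, equals $s^2/2$ for $s\ge2$, and has $G''>0$ on $(1,\infty)$, with $G''$ increasing immediately to the right of 1. Then $G'\le cG''$ on $[0,2]$, and hence $|G'(s)-sG''(s)|^2\le cG''(s)$ for all $s$.

Choose smooth functions $a_j:S\to[1,6]$ with $\inf_ja_j=a$. Put $H^j=\hat a_j^2G(s)$, where $s=\xi/\hat a_j(w,\eta)$, and put $H^j=\xi^2/2$ if $(w,\eta)=0$. Then
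$$H^j_\xi=\hat a_jG'(s),\qquad H^j_{\xi\xi}=G''(s),\qquad H^j_{\xi w}=(G'(s)-sG''(s))\nabla_w\hat a_j.$$
Thus $H^j$ has the asserted properties for $a_j$, with some constant $c_j$ in (ii). Take $H^a=\sum\kappa_jH^j$, where the weights $\kappa_j>0$ have sum 1 and decrease so fast that $\sum\kappa_jc_j<\infty$ and all derivatives converge uniformly on the unit sphere. Items (i) and (iii) are clear, and (ii) follows from the Cauchy–Schwarz inequality. □

Fix a unit vector $e_1\in\mathbf R^{n-2}$, and put $a(\theta)=g_1(\theta\cdot e_1)$ and $b(\theta)=g_2(\theta\cdot e_1)$, with $g$ from Lemma 3.1. For $0<\varepsilon<1/12$ define the cones
$$Z_1=\{|\xi|\le\varepsilon\hat a(w,\eta)\},\qquad Z_2=\{|\eta|\le\varepsilon\hat b(w,\xi)\},$$
$$\Theta=\{\lambda(\theta,\varepsilon a(\theta),\varepsilon b(\theta)):\lambda>0,\ \theta\in S\}.$$
On $\Theta$ we have $|\xi|,|\eta|<|w|/2$. Thus $\Theta$ lies in $Z_1\cap Z_2$ and in the closure of the complement of $Z_1\cup Z_2$.

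**5.1.2 Proposition.** *For small $\varepsilon$ there are functions $L_0$ and $L$, homogeneous of degree $2$ and with lipschitzian gradients, such that*

(i) *$L_0$ is of class $\infty$ away from the origin, strongly convex in $w$, and $L_0=\frac12(|w|^2-\xi^2+\eta^2)+O(\varepsilon^2)|X|^2$;*

(ii) *$L=L_0$ on $Z_1\cup Z_2$, and $L$ is of class $\infty$ outside $\Theta\cup\{0\}$;*

(iii) *$L_\xi=0$ on $Z_1$ and $L_{\xi\xi}<0$ outside $Z_1$;*

(iv) *$L$ is convex in $(w,\eta)$, $L_\eta=0$ on $Z_2$, and the Hessian of $L$ in $(w,\eta)$ is positive definite outside $Z_2$;*

(v) *at each point of $\Theta$ the map $\nabla L$ is differentiable and $\mathrm D^2L$ is discontinuous.*

**Proof** Put
$$\alpha=\varepsilon^2H^a(w,\xi/\varepsilon,\eta),\qquad\beta=\varepsilon^2H^b(w,\eta/\varepsilon,\xi),\qquad L_0=\tfrac12|w|^2-\alpha+\beta.$$
The second derivatives of $\alpha$ in $(w,\eta)$ and of $\beta$ in $(w,\xi)$ are $O(\varepsilon^2)$. By Lemma 5.1.1(iii), $|H^a-\xi^2/2|\le c(|w|^2+\eta^2)$, and similarly for $H^b$. This gives (i).

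By the same item, $\beta_\xi=0$ outside the cone $R_1=\{|w|\le|\xi|,\ |\eta|\le12\varepsilon|\xi|\}$. Near each nonzero point of $R_1$ we have $\alpha=\xi^2/2$, and such a point is not in $Z_1$. Thus $(L_0)_\xi=-\alpha_\xi$ outside $R_1$, and $(L_0)_{\xi\xi}=-1+O(\varepsilon^2)$ on $R_1$. This proves (iii) for $L_0$.

Symmetrically, $\alpha_\eta=0$ outside $R_2=\{|w|\le|\eta|,\ |\xi|\le12\varepsilon|\eta|\}$. Near each nonzero point of $R_2$ we have $\beta=\eta^2/2$, and such a point is not in $Z_2$. On $R_2$ the Hessian of $L_0$ in $(w,\eta)$ is $\mathbf 1+O(\varepsilon^2)$. Outside $R_2$ its value on a vector $(v,t)$ is
$$(1+O(\varepsilon^2))|v|^2+2t\,v\cdot\beta_{\eta w}+t^2\beta_{\eta\eta},\qquad\text{where }|\beta_{\eta w}|^2\le c\varepsilon^2\beta_{\eta\eta}.$$
For small $\varepsilon$, in both cases the value is at least
$$\tfrac12|v|^2+\tfrac14\beta_{\eta\eta}t^2.\tag{5.1.1}$$
This proves (iv) for $L_0$. We now fix $\varepsilon$.

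Let $\Theta_1$ be the set of unit vectors in $\Theta$. Choose distinct unit vectors $X_k=(w_k,\xi_k,\eta_k)\notin Z_1\cup Z_2$, with $w_k\ne0$, whose set of cluster points is exactly $\Theta_1$. Surround them by pairwise disjoint closed spherical caps $O_k$, with radii tending to 0, that miss $Z_1\cup Z_2\cup\{w=0\}$. Let $\chi_k$ be a smooth function on the sphere, supported in $O_k$, with $0\le\chi_k\le1=\chi_k(X_k)$.

Since $n-2\ge2$, there is a unit vector $f_k\in\mathbf R^{n-2}$ orthogonal to $w_k$. Put $\tau_k=f_k\cdot w/|w|$ and
$$\rho_k(X)=\tfrac14\nu_k^{-2}|w|^2\chi_k(X/|X|)\cos(\nu_k\tau_k),$$
where $\nu_k$ is a large number. For fixed $k$, as $\nu_k\to\infty$,
$$\mathrm D^2\rho_k=-\tfrac14\chi_k\cos(\nu_k\tau_k)\,|w|^2\nabla\tau_k\otimes\nabla\tau_k+O(1/\nu_k).$$
The leading term acts only on the variable $w$. Its norm is at most $\frac14$, with equality at $X_k$.

On the compact set $O_k$, both $-(L_0)_{\xi\xi}$ and $\beta_{\eta\eta}$ are bounded away from zero. In view of (5.1.1), we can choose $\nu_k$ so large that $L_0+\rho_k$ satisfies (iii) and (iv), and
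$$\|\mathrm D^2\rho_k\|\le1,\qquad\|\mathrm D^2\rho_k(X_k)\|\ge\tfrac18,\qquad|\rho_k|+|\nabla\rho_k|\le\operatorname{dist}(O_k,\Theta_1)^2\ \text{ on }O_k.$$

Put $L=L_0+\sum\rho_k$. The supports meet only at the origin, and they are locally finite outside $\Theta\cup\{0\}$. The partial sums have uniformly bounded Hessians and converge locally uniformly with their gradients. Hence $\nabla L$ is lipschitzian and (ii)–(iv) hold. Near $X_0\in\Theta$ we have $\nabla(L-L_0)(X)=O(|X-X_0|^2)$, so $\mathrm D^2L(X_0)$ exists and equals $\mathrm D^2L_0(X_0)$. It is discontinuous there, because $\|\mathrm D^2(L-L_0)\|\ge\frac18$ on the rays through the points $X_k$. □

## 5.2 The normal cones to $K$ and $K^\circ$

Define
$$f(w,s,\eta)=\max_{\xi\in\mathbf R}\{s\xi+L(w,\xi,\eta)\},\qquad K=\{f\le\tfrac12\}.$$
The maximum is attained, since $L(0,\pm1,0)<0$. The function $f$ is convex and homogeneous of degree 2. It is positive away from the origin: take $\xi=0$ if $(w,\eta)\ne0$, and a small $\xi$ of the sign of $s$ otherwise. Thus $K$ is a convex body. The function $f$ and its conjugate $f^*$ are one half of the squared Minkowski functionals of $K$ and $K^\circ$. In particular, their subdifferentials at boundary points generate the normal cones.

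**5.2.1 Proposition.** *The bodies $K$ and $K^\circ$ are admissible of class $\infty$. The graph of $\partial f$ consists of the pairs $(Y(X),U(X))$, $X\in\mathbf R^n$, where*
$$Y(X)=(w,-L_\xi(X),\eta),\qquad U(X)=(L_w(X),\xi,L_\eta(X)).\tag{5.2.1}$$

**Proof** The maximizers in the definition of $f$ are the solutions of $L_\xi=-s$. The subdifferential of the maximum is the convex hull of the corresponding vectors $U(X)$.

If $s\ne0$, the solution lies outside $Z_1$ and is unique and nondegenerate. Hence $f$ is of class $\infty$ on $\{s\ne0\}$.

If $s=0$, the solutions are the numbers $|\xi|\le\varepsilon\hat a(w,\eta)$. On $Z_1$ we have $L=L_0(w,0,\eta)$, so $L_w$ and $L_\eta$ are constant on this interval. Thus $f(w,0,\eta)=L_0(w,0,\eta)$ is smooth for $(w,\eta)\ne0$, and
$$\partial f(w,0,\eta)=\{(L_w,\xi,L_\eta):|\xi|\le\varepsilon\hat a(w,\eta)\}$$
is a nondegenerate segment depending continuously on $(w,\eta)\ne0$.

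This proves (5.2.1). By homogeneity, $\frac12$ is a regular value of $f$ on $\{s\ne0\}$ and of its restriction to $\{s=0\}$. Hence $T_1=\partial K\cap\{s\ne0\}$ and $T_2=\partial K\cap\{s=0\}$ are manifolds of class $\infty$ of the right dimensions. The continuity of the segment gives $\mathbf B_2$.

The subdifferential of $f^*$ is the inverse of $\partial f$. So $\partial f^*(v,\xi,\sigma)$ consists of the points $Y(w,\xi,\eta)$ with
$$L_w=v,\qquad L_\eta=\sigma.$$
The set of solutions $(w,\eta)$ is nonempty because $f^*$ is finite, and it is convex by Proposition 5.1.2(iv).

If $\sigma\ne0$, every solution lies outside $Z_2$ and is nondegenerate. It is therefore unique and depends smoothly on the data. Hence $f^*$ is of class $\infty$ on $\{\sigma\ne0\}$.

If $\sigma=0$, the second equation says that $X\in Z_2$, where $L=L_0(w,\xi,0)$. By the strong convexity of $L_0$ in $w$, the first equation determines $w$ as a smooth function of $(v,\xi)\ne0$. Thus $f^*(v,\xi,0)=v\cdot w-L_0(w,\xi,0)$ is smooth there, and
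$$\partial f^*(v,\xi,0)=\{(w,-L_\xi,\eta):|\eta|\le\varepsilon\hat b(w,\xi)\}$$
is again a continuously varying nondegenerate segment. The conclusion for $K^\circ$ follows as for $K$. □

## 5.3 The derivative of $P$

**5.3.1 Proof of Theorem 1.5.** For $x\notin K$ put $U=x-P(x)$ and $Y=(U\cdot P(x))P(x)$. Then $U\in\partial f(Y)$. By (5.2.1), $(Y,U)=(Y(X),U(X))$ for a unique $X=X(x)\ne0$. Moreover,
$$X(x)\text{ and }\nabla L(X(x))\text{ are polynomials in }x\text{ and }P(x).\tag{5.3.1}$$
Conversely, if $X\ne0$, then $U(X)\cdot Y(X)=2f(Y(X))>0$. The map $x\mapsto X(x)$ thus has the inverse
$$\Xi(X)=U(X)+\frac{Y(X)}{\sqrt{U(X)\cdot Y(X)}},\qquad\text{and}\qquad P(\Xi(X))=\Xi(X)-U(X).$$

It follows that $\Xi$ is a locally bilipschitzian bijection of $\mathbf R^n\sim\{0\}$ onto $\mathbf R^n\sim K$. By Proposition 5.1.2 it is differentiable at every point, and its derivative is invertible because it is bilipschitzian. Hence $X(\cdot)$, and with it $P$, is differentiable everywhere outside $K$.

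Suppose that $\mathrm DP$ is continuous at $\Xi(X_0)$. By (5.3.1) and the identity
$$\mathrm D^2L(X(x))=\mathrm D(\nabla L\circ X)(x)\,\mathrm DX(x)^{-1},$$
the map $\mathrm D^2L$ is then continuous at $X_0$. By Proposition 5.1.2(v), $\mathrm DP$ is therefore discontinuous at every point of $\Xi(\Theta)$.

Finally, use as coordinates $\theta\cdot e_1$, $\xi/(\varepsilon|w|)$, $\eta/(\varepsilon|w|)$, $|w|$, and $n-4$ further coordinates on $S$. In these coordinates $\Theta$ contains the product of $\Gamma_2$ and a cube of dimension $n-3$. Hence $\Xi(\Theta)$ contains a bilipschitzian image of $\Gamma_2\times[0,1]^{n-3}$, and it is $\phi$–large by Lemma 3.1(ii). □

# Chapter 6. References

1 Akmal, S. S.; Nam, N. M.; Veerman, J. J. P.: *On a convex set with nondifferentiable metric projection* arXiv:1412.0058

2 Besicovitch, A. S.; Ursell, H. D.: *Sets of fractional dimensions (V): on dimensional numbers of some continuous curves* J. London Math. Soc. **12** (1937) 18–25

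3 Bolte, J.; Daniilidis, A.; Lewis, A. S.: *Generic identifiability and second-order sufficiency in tame convex optimization* arXiv:0901.3117

4 Drusvyatskiy, D.; Lewis, A. S.: *Generic nondegeneracy in convex optimization* Proc. Amer. Math. Soc. **139** (2011) 2519–2527

5 Fadili, J.; Malick, J.; Peyré, G.: *Sensitivity analysis for mirror-stratifiable convex functions* SIAM J. Optim. **28** (2018) 2975–3000

6 Fitzpatrick, S.; Phelps, R. R.: *Differentiability of the metric projection in Hilbert space* Trans. Amer. Math. Soc. **270** (1982) 483–501

7 Greene, R. E.; Wu, H.: *$C^\infty$ approximations of convex, subharmonic, and plurisubharmonic functions* Ann. Sci. École Norm. Sup. **12** (1979) 47–84

8 Hare, W. L.; Lewis, A. S.: *Identifying active constraints via partial smoothness and prox-regularity* J. Convex Anal. **11** (2004) 251–266

9 Holmes, R. B.: *Smoothness of certain metric projections on Hilbert space* Trans. Amer. Math. Soc. **184** (1973) 87–100

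10 Kolasiński, S.; Santilli, M.: *Regularity of distance functions from arbitrary closed sets* arXiv:2106.15955

11 Kruskal, J. B.: *Two convex counterexamples: a discontinuous envelope function and a nondifferentiable nearest-point mapping* Proc. Amer. Math. Soc. **23** (1969) 697–703

12 Lewis, A. S.: *Active sets, nonsmoothness, and sensitivity* SIAM J. Optim. **13** (2003) 702–725

13 Shapiro, A.: *Directionally nondifferentiable metric projection* J. Optim. Theory Appl. **81** (1994) 203–204

14 Šilhavý, M.: *Differentiability of the metric projection onto a convex set with singular boundary points* J. Convex Anal. **22** (2015) 969–997. Statement numbers refer to Preprint 33-2014, Institute of Mathematics of the AV ČR.

15 Whitney, H.: *Analytic extensions of differentiable functions defined in closed sets* Trans. Amer. Math. Soc. **36** (1934) 63–89

16 Zajíček, L.: *On the differentiation of convex functions in finite and infinite dimensional spaces* Czechoslovak Math. J. **29** (1979) 340–348

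17 Zajíček, L.: *On differentiation of metric projections in finite dimensional Banach spaces* Czechoslovak Math. J. **33** (1983) 325–336
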